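# From Equilibrium to Elimination: Sharp Limits on Low-Intervention Mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-Porat, Goren, Rosenberg and Tennenholtz studied $n$ content providers who compete for users spread uniformly on a segment. They showed that a mediator can make the social optimum the unique pure Nash equilibrium, up to renaming, at intervention cost $O(1/n)$. We show, in the same model, that the cost no longer vanishes once providers need not predict one another correctly. Suppose the optimum must be the only profile left after finitely many rounds of discarding never-best responses to pure profiles, each discarded in favor of retained locations. Then the least intervention cost converges to exactly $(3-2\sqrt2)/12$. For any fixed smaller cost and large $n$, if the optimum survives, so does a profile of social cost above $1/10$. The same threshold governs best-response dynamics with delayed information. If the optimal locations must be dominant strategies, the least intervention cost is $\frac12-(1+o(1))(3/(2n))^{1/3}$, so the dictator mediator is asymptotically optimal.

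## 1 Introduction

A recommendation system shapes the content that providers choose to create. By occasionally withholding a user's closest match, it can steer providers toward content that serves the whole population better. Ben-Porat et al. (2019) measure the harm this may do by the *intervention cost*: the largest increase in the users' total distance, over all profiles, relative to nearest-content matching.

Suppose $n$ bloggers each choose a topic in $[0,1]$, and the platform wants them evenly spaced. The dictator mediator, DICT, assigns the topics and shuns whoever disobeys. Its intervention cost is about $1/2$. The Limited Intervention Mediator, LIME, obtains the same equilibrium at a cost of about $2/n$.

The two guarantees differ, however. Under DICT, a blogger should obey whatever she believes about her rivals. The guarantee for LIME presumes that her beliefs are correct. A blogger who thinks that the left half of the market has been abandoned has good reason to move there.

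### 1.1 The connection to iterated elimination

A standard way to drop the assumption of correct beliefs is to discard the locations that are never best responses, and then repeat. If one profile remains, best-responding players reach it even with outdated information about one another. DICT achieves this in one round.

### 1.2 Our agenda: The least intervention for robust guarantees

We ask how much intervention is needed to obtain the optimum in this way. Our lower bounds apply to all mediators, including those that are discontinuous or treat players unequally.

### 1.3 Our results

Users are uniform on $[0,1]$ throughout. Let
$$\delta^*=\frac{3-2\sqrt2}{12}\approx0.0143 .$$

Section 3 contains the main result. For every $n\ge3$, the least intervention cost at which finitely many elimination rounds leave only the optimum lies in $[\delta^*-6/n,\ \delta^*]$. Settling for an approximate optimum barely helps: guaranteeing social cost at most $\sigma$ in this way requires intervention cost at least $\delta^*-24\sigma$.

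Section 4 extends the analysis to delayed dynamics, iterated strict dominance and dominant strategies. For dominant strategies we find the first two terms of the least intervention cost. For iterated strict dominance we determine it up to a constant factor. Proofs are in the appendices.

### 1.4 Related work

The closest work is Ben-Porat et al. (2019), which adds a mediator to the game of Hotelling (1929) and introduces the intervention cost, DICT and LIME. Its bounds on intervention cost concern particular mediators. We know of no published lower bound over all mediators. Monderer and Tennenholtz (2004) implement outcomes in undominated strategies by promising payments, and charge the designer only at undominated profiles. Yao et al. (2023) bound user welfare under top-$K$ recommendation with no-regret creators. Neither work studies intervention cost.

Our solution concept is a finite-round form of point rationalizability (Bernheim 1984), which van Sloun (2023) studies in the unmediated Hotelling game. Its connection to asynchronous dynamics is developed by Nisan, Schapira and Zohar (2008) and Nisan et al. (2011). We require a discarded strategy to be beaten by a retained one, as in Gilboa, Kalai and Zemel (1990). This excludes the infinite improvement chains criticized by Jackson (1992).

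Our main construction adapts two ideas from implementation theory. One is to single out the earliest deviator (Abreu and Matsushima 1992). The other is the modulo game (see Saijo 1988).

## 2 Mathematical Formulation

Each player $i\in[n]$ chooses a location $s_i\in[0,1]$. At each profile $\mathbf s$, a mediator $\mathcal M$ chooses a *routing*, which sends user $t$ to player $i$ with probability $\mathcal M(\mathbf s,t)_i$. These probabilities are measurable in $t$ and sum to one. Payoffs and social cost are
$$\pi_i(\mathbf s)=\int_0^1\mathcal M(\mathbf s,t)_i\,dt,\qquad \mathrm{SC}(\mathcal M,\mathbf s)=\int_0^1\sum_i\mathcal M(\mathbf s,t)_i\,|s_i-t|\,dt .$$

### 2.1 No intervention

The mediator NIME sends every user to a nearest player, breaking ties uniformly. For a finite nonempty set or profile $Z$, let $C(Z)=\int_0^1\operatorname{dist}(t,Z)\,dt$. Thus $\mathrm{SC}(\mathrm{NIME},\mathbf s)=C(\mathbf s)$.

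The components of $[0,1]\setminus Z$ are the *gaps* of $Z$. An *end gap* contains $0$ or $1$, and the others are *inner gaps*. A gap of length $\ell$ contributes $\ell^2/2$ to $C(Z)$ if it is an end gap, and $\ell^2/4$ otherwise.

The optimal profile $\mathbf o$ has $o_i=\frac{2i-1}{2n}$ and $C(\mathbf o)=\frac1{4n}$. We call $o_i$ the *target* of player $i$, who *obeys* if $s_i=o_i$. DICT applies NIME to the obedient players, or picks a uniformly random player if none obeys. Under DICT, obeying always pays at least $1/n$ more than disobeying.

### 2.2 Intervention cost

The *excess* of a routing at $\mathbf s$ is its social cost minus $C(\mathbf s)$. The intervention cost $\mathcal I_n(\mathcal M)$ is the supremum of the excess over all profiles.

When we discuss a player $i$, the symbol $Z$ denotes the set of her opponents' locations. If she is at $y$ and receives user $t$ with probability $f(t)$, then
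$$\text{excess}\ \ge\int_0^1 f(t)\big(|t-y|-\operatorname{dist}(t,Z)\big)_+dt+\int_0^1(1-f(t))\big(\operatorname{dist}(t,Z)-|t-y|\big)_+dt. \tag{1}$$
Equality holds if every user not sent to $i$ goes to a nearest opponent. We call the first positive part the *price* of user $t$ at $y$, and the second his *gain*.

### 2.3 Elimination

**Definition 1.** An *elimination sequence* is a finite chain of nonempty product sets $[0,1]^n=R^0\supseteq\dots\supseteq R^L$ with the following property. For every $k<L$, player $i$, location $x\in R_i^k\setminus R_i^{k+1}$ and $\mathbf s_{-i}\in R^k_{-i}$, some $y\in R_i^{k+1}$ satisfies $\pi_i(y,\mathbf s_{-i})>\pi_i(x,\mathbf s_{-i})$. The profiles in $R^L$ *survive*.

The definition covers iterated strict dominance by retained pure or mixed strategies. When best responses exist, it also covers the usual iteration that keeps exactly the best responses to the remaining pure profiles. A pure Nash equilibrium always survives. By induction on $k<L$,
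$$\forall\,\mathbf s_{-i}\in R^k_{-i}\ \ \forall x\in[0,1]\ \ \exists y\in R_i^{k+1}:\quad \pi_i(y,\mathbf s_{-i})\ge\pi_i(x,\mathbf s_{-i}). \tag{2}$$

A mediator *solves the game* if $\mathrm{SC}(\mathcal M,\mathbf o)=\frac1{4n}$ and some elimination sequence ends in $\{\mathbf o\}$. Table 1 collects the bounds.

| Requirement on the optimum | Least intervention cost (infimum) | Source |
|---|---|---|
| Unique pure equilibrium, up to renaming | $O(1/n)$ | Ben-Porat et al. (2019) |
| Only survivor of an elimination sequence | in $[\delta^*-6/n,\ \delta^*]$ | Theorems 1 and 2 |
| The same, by strict dominance | in $[\delta^*-6/n,\ (1+1/n)^2/12]$ | Theorem 2, Proposition 2 |
| Dominant strategies | $\frac12-(1+o(1))\left(\frac3{2n}\right)^{1/3}$ | Theorem 3 |

*Table 1: Bounds for uniform users and $n\ge3$.*

## 3 Countdown Mediator (COUNT)

A mediator with a limited budget has two tools. It can take users away from a player, and it can give her users who prefer someone else. We first quantify both.

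For a budget $\beta>0$, define the *quota*
$$Q_\beta(x,Z)=\begin{cases}(\ell-\sqrt{3\beta})_+&\text{if $x$ is in an end gap of length }\ell,\\ (\ell/2-\sqrt{2\beta})_+&\text{if $x$ is in an inner gap of length }\ell,\\ 0&\text{if }x\in Z.\end{cases}$$

**Lemma 1.** *There is a routing of excess at most $\beta$ under which a player at $x$ receives at most $Q_\beta(x,Z)$. She keeps only users who are nearest to her, and all other users are routed by NIME among her opponents.*

We call this routing *trimming* the player with budget $\beta$.

Next, let $U_\beta(y,Z)$ be the maximum of $\int f$ over measurable $f:[0,1]\to[0,1]$ whose total price at $y$, the first integral in (1), is at most $\beta$. The maximum is attained by taking the cheapest users first. To *boost* the player with budget $\beta$, send user $t$ to her with probability $f(t)$ for a maximizing $f$, and otherwise apply NIME. This has excess at most $\beta$ and gives her at least $U_\beta(y,Z)$. No opponent gets more than under NIME.

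Write $B_i(r)=[o_i-r,o_i+r]\cap[0,1]$. The next lemma says that, at budget $\delta^*$, a boost near the target can match the quota of any location.

**Lemma 2.** *Let $n\ge3$ and $r\ge0$, and suppose $s_j\in B_j(r)$ for all $j\ne i$. For every $x\in[0,1]$ there is $y\in B_i(r)$ with $U_{\delta^*}(y,Z)\ge Q_{\delta^*}(x,Z)$.*

This suggests shrinking $r$ gradually from $1$ to $0$. The obstacle is that the budget pays for only one trim or one boost per profile, while all $n$ players need incentives. We overcome it by labeling the locations.

Fix $\varepsilon\in(0,\frac12)$ and an integer $N>4n/\varepsilon$. For each player $i$, each *level* $k\in\{1,\dots,N-1\}$ and each *ticket* $\kappa\in\mathbb Z_n$, choose a finite set $G_i(k,\kappa)\subseteq B_i(k/N)\setminus\{o_i\}$ that comes within $1/N$ of every point of $B_i(k/N)$. Choose the sets of each player pairwise disjoint.

Points of $G_i(k,\kappa)$ have level $k$ and ticket $\kappa$. The target has level $0$, all remaining points have level $N$, and these have ticket $0$. Thus a location of level $k$ always lies in $B_i(k/N)$.

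At a given profile, let $K_i$ be the highest level among the opponents of $i$. Player $i$ is

- the *leader* if her level is $K_i-1\ge1$ and the sum of all tickets is $i$ modulo $n$;
- the *laggard* if her level is at least $K_i+2$.

A profile has at most one leader and at most one laggard, and never both.

> **Algorithm 1: COUNT.** Input: a profile and a user $t$.
>
> 1. If there is a leader, send $t$ to her with probability $2\varepsilon$. If there is none, apply DICT with probability $\varepsilon$, and send $t$ to player $\max\{1,\lceil nt\rceil\}$ with probability $\varepsilon$.
> 2. With the remaining probability $1-2\varepsilon$, apply the *main routing*: boost the leader with budget $\delta^*+3/N$, or trim the laggard with budget $\delta^*$, or apply NIME if neither exists.

### 3.1 Best responses

Any player with $K_i\ge2$ can claim the boost by choosing the right level and ticket. Nevertheless, only one player receives it at any profile.

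**Theorem 1.** *Let $n\ge3$. Under COUNT, best responses always exist, and every best response of player $i$ has level $\max\{K_i-1,0\}$. COUNT solves the game in $N$ rounds, and $\mathcal I_n(\mathrm{COUNT})\le\delta^*+3\varepsilon$.*

### 3.2 Intervention cost

We now show that $\delta^*$ cannot be improved. Set
$$b=\frac{\sqrt2-1}{2},\qquad d=\frac{2-\sqrt2}{6},\qquad H=\frac{1-d}{2}\approx0.451 .$$
These constants satisfy
$$\delta^*=\frac{b^2}{3}=\frac{3d^2}{2},\qquad \frac12-b=3d,\qquad H-b=\frac{5d}{2},\qquad \frac{H^2}{2}>\frac1{10}.$$

**Example 1.** Suppose a player believes that her opponents fill $[H,1]$ densely and leave $[0,H)$ empty. If she enters the empty interval at $H-2b/3$, holding her down to $5d/2$ users costs $\delta^*$. If she stays in $[1-H,1]$, raising her to $5d/2$ users costs at least about $\delta^*$. A mediator with a smaller budget therefore cannot keep her in $[1-H,1]$. By symmetry, it cannot keep her opponents in $[0,H]$, and this sustains her original belief.

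The next lemma and theorem make the example precise.

**Lemma 3.** *Let $Z\subseteq[H,1]$ and $\rho=\int_H^1\operatorname{dist}(t,Z)\,dt$. If $\mathcal I_n(\mathcal M)+4\rho<\delta^*$, then some $x$ satisfies $\pi_i(x,\mathbf s_{-i})>\pi_i(y,\mathbf s_{-i})$ for all $y\ge1-H$.*

**Theorem 2.** *Let $n\ge2$, and fix any mediator $\mathcal M$ and any elimination sequence. Suppose a surviving profile $\mathbf a$ satisfies $\mathcal I_n(\mathcal M)+24\,C(\mathbf a)<\delta^*$. Then some surviving profile has every player to the right of $H$, and hence has social cost above $1/10$.*

**Corollary 1.** *If every surviving profile has social cost at most $\sigma$, then $\mathcal I_n(\mathcal M)\ge\delta^*-24\sigma$. For $n\ge3$, the infimum of $\mathcal I_n$ over mediators that solve the game lies in $[\delta^*-6/n,\ \delta^*]$.*

Indeed, if the first inequality failed, then $\sigma<1/10$ and Theorem 2 would give a contradiction. The second statement follows from $\sigma=\frac1{4n}$ and Theorem 1.

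## 4 Extensions

### 4.1 Delayed information

A *$\Delta$-delayed run* is a sequence of profiles $\mathbf s(0),\mathbf s(1),\dots$ whose first $\Delta$ terms are arbitrary. In each later period, every player best responds to a profile that places each opponent at one of that opponent's last $\Delta$ locations.

**Proposition 1.** *Let $n\ge3$.*

1. *Under COUNT, every $\Delta$-delayed run equals $\mathbf o$ from period $N\Delta$ onward.*
2. *Suppose best responses always exist under $\mathcal M$, the profile $\mathbf o$ is an equilibrium, and $\mathcal I_n(\mathcal M)<\delta^*-6/n$. Then some $3$-delayed run has social cost above $1/10$ in two of every three periods.*

Like DICT, COUNT treats players differently, and part 1 requires this. Under a neutral mediator that admits best responses, players who start together can all choose the same best response forever. The social cost then stays at least $1/4$.

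### 4.2 Iterated strict dominance

Corollary 1 also bounds the cost of elimination by strict dominance. The following upper bound is asymptotically within a factor of six of it.

**Proposition 2.** *For $n\ge3$ and $\varepsilon\in(0,1)$, some mediator with intervention cost at most $(1+1/n)^2/12+\varepsilon$ solves the game in $n$ rounds of strict dominance.*

### 4.3 Dominant strategies

Call a mediator *dominant* if $\mathrm{SC}(\mathcal M,\mathbf o)=\frac1{4n}$ and $\pi_i(o_i,\mathbf s_{-i})\ge\pi_i(\mathbf s)$ for all $i$ and $\mathbf s$. DICT is dominant. Its intervention cost is at most $\frac12$, and Ben-Porat et al. (2019, Lemma 1) show that it is at least $\frac12-\frac3{4n}+\frac1{4n^2}$ for $n\ge3$. Only the lower-order term can be improved.

**Theorem 3.** *As $n\to\infty$, the infimum of $\mathcal I_n$ over dominant mediators is*
$$\frac12-(1+o(1))\left(\frac{3}{2n}\right)^{1/3}.$$
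*The same holds if the targets must be strictly dominant.*

The idea of the lower bound is to let about $n^{2/3}$ players obey near $0$, with everyone else at $0$. Most obedient players earn little, so dominance forces them to earn little when they move. If about $n^{1/3}$ of them spread over the segment, users have excellent nearby content that the mediator can rarely recommend.

## 5 Discussion

On the uniform segment, the least intervention cost tends to $0$ for Nash equilibrium, to $\delta^*$ for elimination of never-best responses, and to $1/2$ for dominant strategies. We have not determined the constant for iterated strict dominance, or the thresholds for other user distributions.

COUNT reads labels from fine details of the locations, and its purpose is to show that the lower bound is tight. It remains open whether a mediator that varies slowly with the locations can approach $\delta^*$.

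## A Omitted proofs from Section 3

**Proof of Lemma 1.** If $x\in Z$, give the player no users. All gains are zero, so the excess is zero.

Suppose $x$ lies in an end gap, say $[0,h)$. Put $w=\sqrt{3\beta}$ and $a=h-x$. Let the player keep those users in $[0,(h-w)_+]$ who are nearest to her. User $h-u$ has gain $(u-|u-a|)_+$, and users beyond $h$ have no gain. The excess is therefore at most
$$\int_0^w(u-|u-a|)_+\,du=\begin{cases}aw-\frac34a^2&\text{if }a\le w,\\ (w-a/2)_+^2&\text{if }a\ge w.\end{cases} \tag{3}$$
This is at most $w^2/3=\beta$, with equality at $a=2w/3$.

Suppose $x$ lies in an inner gap of length $\ell$. The users nearest to $x$ form an interval of length $\ell/2$. The gain is $2$-Lipschitz and vanishes at both ends of this interval. Withdraw the users within $\sqrt{\beta/2}$ of either end. The player keeps $(\ell/2-\sqrt{2\beta})_+$, and the excess is at most $2\int_0^{\sqrt{\beta/2}}2u\,du=\beta$. ∎

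**Proof of Lemma 2.** We may assume that the quota is positive. The price of $t$ at $y$ is always at most $|t-y|$.

*Inner gaps.* Let $x$ lie in the gap $(z,z')$, of length $\ell$. If $B_i(r)$ contains a point $y\in[z,z']$, then the interval $[\frac{z+y}2,\frac{y+z'}2]$ has length $\ell/2$ and price zero, which suffices.

Otherwise, by symmetry, assume $z'<o_i-r$. Then $\ell\le1-\frac1{2n}-r$. The interval $(z+r,z'-r)$ contains no target, so also $\ell\le2r+\frac1n$. Twice the first inequality plus the second gives $\ell\le\frac23$.

Put $c=\sqrt{2\delta^*}$. Since $c>\frac16$, the quota is at most $\frac13-c<c$. Take $y=o_i$ and an interval in $[0,1]$ of length $c$ with endpoint $y$. Its price is at most $c^2/2=\delta^*$.

*End gaps.* By symmetry, let $x$ lie in the gap $[0,h)$. The quota is $m=h-b$. There are three cases.

1. Suppose $h\in B_i(r)$. Take $y=h$. All of $[0,h]$ has price zero.

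2. Suppose $h>o_i+r$. Then $i=1$, since otherwise $h\le s_1\le o_1+r$. Hence $h\le s_2\le o_2+r$. Take $y=o_1+r$. The interval $[0,\frac{y+h}2]$ has price zero. Its length is at least $h-\frac1{2n}\ge m$, because $b>\frac16$ and $n\ge3$.

3. Suppose $h<o_i-r$. Take $y=o_i-r$ and put $v=y-h$. Whether or not $i=1$, we have $h\le o_1+r$. Thus $2h+v=y+h\le o_n+o_1=1$, and
$$m\le\tfrac12-b-\tfrac v2=3d-\tfrac v2 .$$
Also $m<h<y\le1-h$, so the intervals used next lie in $[0,1]$.

   If $m\le2v$, then $m\le3d-m/4$, so $m\le12d/5$. The interval of length $m$ centered at $y$ has price at most $m^2/4\le36d^2/25<\delta^*$.

   If $m>2v$, take $[y-v,y+v]$ together with mass $m-2v$ from $[0,h]$, where every user has price $v$. The total price is at most
$$v^2+v(m-2v)\le v\left(3d-\tfrac32v\right)\le\tfrac32d^2=\delta^*. \qquad ∎$$

**Proof of Theorem 1.** The main routing has excess at most $\delta^*+3/N$, and step 1 adds at most $2\varepsilon$. Hence $\mathcal I_n\le\delta^*+3\varepsilon$. At $\mathbf o$ there is no leader or laggard, and every routing used agrees with NIME almost everywhere.

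Fix $i$ and $\mathbf s_{-i}$, and write $K=K_i$. By her *share* we mean the payoff of $i$ under the main routing alone.

*Case $K\ge2$.* The locations that make $i$ the leader form one of the finite sets $G=G_i(K-1,\kappa)$. Let $x\notin G$. We claim that her share at $x$ is at most $U_{\delta^*}(y,Z)$ for some $y\in B_i(\frac{K+1}N)$.

If $x$ makes her the laggard, the claim follows from Lemmas 1 and 2 with $r=K/N$. Otherwise $x$ has level at most $K+1$, and we take $y=x$. If another player is boosted, the share of $i$ is at most her NIME payoff, which is at most $U_{\delta^*}(x,Z)$. If nobody is boosted, the main routing has excess at most $\delta^*$, and (1) gives the same bound. This proves the claim.

Some $y'\in G$ lies within $3/N$ of $y$. Moving from $y$ to $y'$ raises each price by at most $3/N$, so $U_{\delta^*+3/N}(y',Z)\ge U_{\delta^*}(y,Z)$. Therefore
$$\pi_i(y',\mathbf s_{-i})\ge(1-2\varepsilon)U_{\delta^*}(y,Z)+2\varepsilon>(1-2\varepsilon)U_{\delta^*}(y,Z)+\varepsilon+\frac\varepsilon n\ge\pi_i(x,\mathbf s_{-i}).$$
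Since $G$ is finite, best responses exist, and all of them lie in $G$.

*Case $K\le1$.* If every player is within $2/N$ of her target, the players appear in the order of their targets, and each NIME payoff is within $2/N$ of $1/n$. When $i$ obeys there is no leader or laggard, so her share is at least $\frac1n-\frac2N$.

Suppose she disobeys. She cannot be the leader, and no opponent can be the laggard. If she is not the laggard, her level is at most $2$. Her share is then at most her NIME payoff, hence at most $\frac1n+\frac2N$.

If she is the laggard, note that the end gaps of $Z$ have length at most $\frac3{2n}+\frac1N$, and its inner gaps at most $\frac2n+\frac2N$. Since $b>\frac1{2n}$, her quota is at most $\frac1n+\frac1N$.

In step 1, obeying pays at least $\varepsilon/n$ more than disobeying. Overall, obeying is better by at least $\varepsilon/n-4/N>0$. So $o_i$ is her unique best response.

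Finally, let $R_i^k$ consist of the locations of level at most $N-k$. The two cases show that $R^0,\dots,R^N$ is an elimination sequence, and $R^N=\{\mathbf o\}$. ∎

**Proof of Lemma 3.** Write $h=\min Z=H+e$. Then $e^2/2\le\rho<\delta^*/4$, so $0\le e<d$.

Take $x=h-2b/3$. The gain of user $h-u$ is nondecreasing in $u\in[0,h]$. If $\pi_i(x,\mathbf s_{-i})\le h-b$, then mass at least $b$ from $[0,h]$ is sent to opponents. By (1) and (3), the excess would be at least $b^2/3=\delta^*$. Hence
$$\pi_i(x,\mathbf s_{-i})>h-b=\tfrac52d+e .$$

Now let $y\ge1-H=H+d$, and put $v=d-e$, so that $0<v\le y-h$. A user $t\le h$ has price $y-h\ge v$. A user $t>h$ has price at least $|t-y|-\operatorname{dist}(t,Z)$. Every price is thus at least
$$v-(v-|t-y|)_+-\mathbf 1_{t>h}\operatorname{dist}(t,Z).$$
By (1), the excess at $(y,\mathbf s_{-i})$ is at least $v\,\pi_i(y,\mathbf s_{-i})-v^2-(\rho-e^2/2)$. If $\pi_i(y,\mathbf s_{-i})\ge\frac52d+e$, this is at least
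$$(d-e)\left(\tfrac32d+2e\right)-\rho+\tfrac12e^2=\delta^*+\tfrac12de-\tfrac32e^2-\rho\ \ge\ \delta^*-4\rho,$$
contrary to the hypothesis. ∎

**Proof of Theorem 2.** We first establish a claim.

*Claim.* Fix $i$. Suppose every opponent $j$ with $a_j\ge H$ plays $a_j$, and all other opponents play to the right of $H$. Then the hypothesis of Lemma 3 holds.

Let $A=\{a_j:j\ne i\}$. Removing one player merges at most two gaps. We have
$$\frac{(\ell+\ell')^2}4\le2\left(\frac{\ell^2}4+\frac{\ell'^2}4\right),\qquad \frac{(\ell+\ell')^2}2\le3\left(\frac{\ell^2}2+\frac{\ell'^2}4\right),$$
so $C(A)\le3C(\mathbf a)$. In particular $A$ meets $[H,1]$, as otherwise $C(A)\ge(1-H)^2/2>\delta^*$.

Delete the points of $A$ below $H$. Among users in $[H,1]$, this affects only those in the gap containing $H$, if there is one. If that gap has length $\ell$, these users now contribute at most $\ell^2/2$, which is at most twice the gap's old contribution. Since $Z\supseteq A\cap[H,1]$, we obtain $\rho\le2C(A)\le6C(\mathbf a)$. This proves the claim.

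We now show by induction that every $R_i^k$ contains a point below $1-H$ and a point above $H$. This is clear for $k=0$.

Assume it for $k<L$, and fix $i$. Since $\mathbf a\in R^k$, the set $R^k_{-i}$ contains a profile $\mathbf s_{-i}$ as in the claim. Let $x$ be given by Lemma 3. By (2), some $y\in R_i^{k+1}$ does at least as well as $x$ against $\mathbf s_{-i}$, so $y<1-H$. The reflected argument gives a point of $R_i^{k+1}$ above $H$.

As $R^L$ is a product set, it contains a profile with all players above $H$. Under any routing, its social cost is at least $H^2/2>1/10$. ∎

## B Omitted proofs from Section 4

**Proof of Proposition 1.** By Theorem 1 and induction on $k\le N$, all levels are at most $N-k$ from period $k\Delta$ onward. This proves part 1.

For part 2, start with $\mathbf o$, $(0,\dots,0)$ and $(1,\dots,1)$. We maintain a cycle of three types of period: the profile is $\mathbf o$; all players are below $1-H$; all players are above $H$. The preceding three periods always include one of each type.

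In a period of the first type, each player responds to $\mathbf o_{-i}$ by obeying. In a period of the second type, each player sees opponent $j$ at $o_j$ if $o_j\ge H$, and at her latest location of the third type otherwise. The claim in the proof of Theorem 2 applies with $\mathbf a=\mathbf o$, so every best response is below $1-H$. The third type is symmetric. Periods of the last two types have social cost at least $H^2/2$. ∎

**Proof of Proposition 2.** Put $\beta=(1+1/n)^2/12$, so that $\sqrt{3\beta}=\frac12+\frac1{2n}$ and $\sqrt{2\beta}>0.4$. Order the players, starting with $i_0=\lceil n/2\rceil$, whose target is within $\frac1{2n}$ of $\frac12$.

With probability $\varepsilon$, apply DICT. Otherwise trim the first disobedient player with budget $\beta$, or apply NIME if all obey. The intervention cost is at most $\beta+\varepsilon$, and the routing at $\mathbf o$ is optimal.

Suppose all predecessors of $i$ obey. In the trimming branch, she receives at least her NIME payoff if she obeys, and at most her quota if she does not.

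If $i\ne i_0$, every gap has length at most $\frac12+\frac1{2n}$, so her quota is zero.

If $i=i_0$, a positive quota requires an end gap longer than $\frac12+\frac1{2n}$ or an inner gap longer than $0.8$. Either gap contains her target. In the end gap, obeying earns at least $\frac12-\frac1{2n}$. In the inner gap, it earns half the gap's length. Both amounts are at least the quota.

The DICT branch makes the comparison strict. The players can therefore be fixed at their targets one at a time. ∎

## C Proof of Theorem 3

Let $n$ be large and put $\zeta=(3/(2n))^{1/3}$.

### Lower bound

Fix a dominant mediator. We construct a random profile with large expected excess.

*Step 1: The distribution.* Put $m=\lceil1/\zeta\rceil$, $a=m^2<n$ and $\eta=a/n$. Then $\eta=\frac2{3m}+O(m^{-2})$. Call players $1,\dots,a$ *candidates*, and give them weights
$$p_i=\frac{2(\eta-o_i)}{a\eta}.$$
These weights are positive, sum to one, and are at most $2/a$. Define *slots* $x_j=(j/m)^2$ for $j\in[m]$, and put $\lambda=m^{1/3}$.

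Draw a partial matching $\phi$ between slots and candidates with probability proportional to $\prod_{(j,i)\in\phi}\lambda p_i$. Matched candidates play their slots, unmatched candidates obey, and all other players play $0$. Call this profile $\mathbf s$.

Condition on the assignments of all slots except $j$. The unused candidates have total weight at least $1-2/m$. Hence slot $j$ is empty with conditional probability at most
$$\theta=\frac1{\lambda(1-2/m)}.$$
By revealing the slots in order, we can couple the set of empty slots with a superset that contains each slot independently with probability $\theta$.

*Step 2: The cost without intervention.* If all slots are filled, then
$$C(\mathbf s)\le\sum_{j=1}^m\frac{(2j-1)^2}{4m^4}\le\frac1{3m}.$$
A maximal run of $r$ empty slots adds at most $2(r+1)^2/m^2$ to this bound. The expected number of such runs is at most $m\theta^r$. Summing over $r\ge1$ gives
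$$\mathbb E\,C(\mathbf s)\le\frac1{3m}+O(m^{-4/3}).$$

*Step 3: The cost under the mediator.* Define
$$W=\sum_{i\le a\text{ unmatched}}(\eta-o_i)\pi_i(\mathbf s),\qquad Y=\sum_{(j,i)\in\phi}x_j\pi_i(\mathbf s),\qquad X=\sum_{j\text{ empty}}x_j .$$
Since $|t-s_i|\ge t-s_i$ and the payoffs sum to one,
$$\mathrm{SC}(\mathcal M,\mathbf s)\ge\tfrac12-\sum_is_i\pi_i(\mathbf s)\ge\tfrac12-\eta+W-Y .$$

Adding a pair $(j,i)$ to a matching multiplies its probability by $\lambda p_i$. It also moves only player $i$, who was obeying, so by dominance it does not raise her payoff. Reindexing each term of $\mathbb EY$ by the matching with that pair removed gives
$$\mathbb EY\le\mathbb E\sum_{j\text{ empty}}\ \sum_{i\le a\text{ unmatched}}\lambda p_ix_j\pi_i(\mathbf s)=\mathbb E\left[\frac{2\lambda X}{a}\cdot\frac W\eta\right].$$
Because $0\le W\le\eta$, it follows that $\mathbb E(Y-W)\le\mathbb E(2\lambda X/a-\eta)_+$.

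Let $X'\ge X$ be the sum of the $x_j$ over the independent superset from Step 1. Since $\sum_jx_j=m/3+O(1)$, the variable $2\lambda X'/a$ has mean $\eta+O(m^{-2})$. Its standard deviation is at most $2\lambda\sqrt{\theta m}/a=O(m^{-4/3})$. Thus $\mathbb E(Y-W)\le O(m^{-4/3})$.

Combining the steps, the expected excess is at least
$$\frac12-\frac2{3m}-\frac1{3m}-O(m^{-4/3})\ \ge\ \frac12-\zeta-O(n^{-4/9}).$$

### Upper bound

*Step 1: The mediator.* Put $\gamma=n^{-1/10}$, and now let $a$ denote the number of obedient players at the profile $\mathbf s$. If $a=0$, apply NIME or choose a uniformly random player, each with probability $\frac12$. The excess is then at most $\frac14$, and every payoff is at most $\frac34$.

If $a\ge1$, split $[0,1]$ into $a$ equal intervals. On the $r$-th interval, let $T(t)$ be the location of the $r$-th obedient player from the left. Put $\mu=\int_0^1T$. We describe the case $\mu\le\frac12$, and use its mirror image otherwise.

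Let $D$ be the set of disobedient players located in $[\gamma,1-\gamma]$. Put
$$\tau=\frac{1-2\gamma}{a+1},\qquad\tau'=\min\left\{\tau,\frac{\gamma^2}{|D|}\right\},$$
with $\tau'=\tau$ if $D$ is empty. Send each user in $[1-\gamma,1]$ to each member of $D$ with probability $\tau'/\gamma$. Every user $t$ not diverted in this way goes to the obedient player at $T(t)$.

A user is diverted with probability at most $\gamma$. So a player with $k$ obedient opponents earns at least $\frac{1-\gamma}{k+1}$ by obeying. By disobeying she earns at most $\frac{1-2\gamma}{k+1}$ if $k\ge1$, and at most $\frac34$ if $k=0$. The targets are therefore strictly dominant for large $n$. At $\mathbf o$ the routing is optimal.

*Step 2: The cost of the routing.* Let $J=\{t:T(t)>t\}$, $V_+=\int(T(t)-t)_+\,dt$ and $V_-=\int(t-T(t))_+\,dt$.

If $t<x<T(t)$, then both $t$ and $x$ lie in $J$, because $T$ is nondecreasing. The set of such pairs has area $V_+$, so $V_+\le|J|^2/2$. Similarly $V_-\le(1-|J|)^2/2$. With $v=\sqrt{2V_+}\le|J|$, we obtain
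$$\tfrac12-\mu=V_--V_+\le\tfrac12(1-v)^2-\tfrac12v^2=\tfrac12-v .$$
Hence $v\le\mu$, and $\int|T(t)-t|\,dt=\frac12-\mu+2V_+\le\frac12-\mu+\mu^2$.

Diverting a user $t\ge1-\gamma$ to $j\in D$ changes his distance by at most $T(t)-s_j$. The diversions therefore add at most $\gamma\mu-\tau'\sum_{j\in D}s_j$ to the cost. Writing the excess as $\frac12-\xi$, we conclude that
$$\xi\ge\mu(1-\mu-\gamma)+\tau'\sum_{j\in D}s_j+C(\mathbf s). \tag{4}$$

*Step 3: Bounding $\xi$.* We show that $\xi\ge(1-o(1))\zeta$, uniformly over profiles with $a\ge1$. We may assume $\xi<\zeta$.

All three terms in (4) are nonnegative, and the first is at least $\mu/4$. Thus $\mu\le4\zeta=o(\gamma)$ and $C(\mathbf s)\le\zeta$. Moreover $\tau'=\tau$, since otherwise the middle term would be at least $\gamma^3>\zeta$.

At most $a\mu/\gamma$ obedient players lie at or above $\gamma$. The remaining $a'=(1-o(1))a$ obedient players occupy distinct targets, whose sum is at least $a'^2/(2n)$. Since $1/a\ge\tau$,
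$$\mu\ge(1-o(1))\frac a{2n}+\tau\sum_{i\text{ obedient},\ o_i\ge\gamma}o_i .$$

Let $z_0<\dots<z_r$ be the occupied points of $[\gamma,1-\gamma]$. Every gap of $\mathbf s$ has length at most $2\sqrt\zeta$, so $z_0=o(1)$ and $z_r=1-o(1)$. Substituting into (4) gives
$$\xi\ge(1-o(1))\left[\frac a{2n}+\sum_{j=1}^r\left(\tau z_j+\frac{(z_j-z_{j-1})^2}4\right)\right].$$
By the AM–GM inequality, the sum is at least
$$\sqrt\tau\sum_{j=1}^r\sqrt{z_j}\,(z_j-z_{j-1})\ge\sqrt\tau\int_{z_0}^{z_r}\sqrt x\,dx=(1-o(1))\frac{2}{3\sqrt{a+1}} .$$
A second application of AM–GM gives
$$\frac{a+1}{2n}+\frac1{3\sqrt{a+1}}+\frac1{3\sqrt{a+1}}\ge3\left(\frac1{18n}\right)^{1/3}=\zeta .$$
Therefore $\xi\ge(1-o(1))\left(\zeta-\frac1{2n}\right)=(1-o(1))\zeta$, as required. ∎
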